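# A Characterization of Test-Time Safety in Constrained Meta Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In constrained meta reinforcement learning (RL), an agent trains on a distribution of simulated tasks and then adapts to a real task without ever deploying an infeasible policy. Existing guarantees assume that one policy is strictly feasible for all tasks, and their lower bounds concern specially built distributions. It has remained open when safe adaptation is possible for a given distribution, and what it costs.

We answer both questions for every finite-dimensional task distribution, with an arbitrary policy class, an arbitrary constraint and no Slater condition. We introduce the *certification time*, which is defined through deterministic, non-adaptive sequences of policies. At any fixed failure probability, it determines the optimal test-time sample complexity, up to factors polylogarithmic in a covering number and an arbitrarily small relative change in that probability. A companion quantity determines the optimal regret. We also obtain an exact formula for the smallest attainable failure probability.

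The main step is an amplification theorem. Any algorithm that is safe with probability $1-\delta$ on a random task can be converted into one that is safe with arbitrarily high probability on every task outside a fixed set of mass barely above $\delta$.

## 1 Introduction

An RL agent on a physical system must learn from few interactions, and it must respect safety constraints while it learns.

Meta RL addresses the first requirement by training on a distribution $\mathcal D$ of simulated tasks. Ye et al. (2023) bound the test-time regret by a covering number of $\mathcal D$. Mutti and Tamar (2024) obtain faster rates when tasks are easy to tell apart.

Constrained RL addresses the second requirement through *safe exploration*: every deployed policy must be feasible. The sharpest guarantees mix exploratory policies with a strictly feasible baseline, in tabular models (Liu et al., 2021; Zuo and Stradi, 2026), or rely on such a baseline in linear models (Kitamura et al., 2025). Mixing does not help when collisions must have probability zero, or when each executed controller must itself be feasible. Methods for these cases grow a set of certified policies, and their guarantees refer to what this growth can reach (Sui et al., 2015; Turchetta et al., 2019; Yang et al., 2026). Sridharan and Yoo (2024) bound the regret for general classes of unknown constraints, and show that a safe set which cannot be enlarged can force linear regret.

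Ni and Kamgarpour (2026) combine the two requirements. They cover most of $\mathcal D$ by finitely many tasks, and verify candidate policies by mixing them with a policy that has margin $\xi$ on all tasks. Their sample complexity is proportional to $\xi^{-2}\varepsilon^{-2}$ times the covering number, which is exponential in the dimension of $\mathcal D$. Their lower bound holds for one distribution and constrains only the returned policy, so it does not measure the cost of exploring safely.

Their work also raises a question of design. Is anything lost by giving up on rare tasks during training and being cautious on all the others? An algorithm allowed to fail with probability $0.05$ could instead spend this allowance on gambles that depend on the noise it observes. Such an algorithm cannot be made more reliable by repetition, because each repetition is another chance to violate the constraint.

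Our contributions are as follows. Let $N^\star(\delta)$ be the optimal number of test episodes at failure probability $\delta$.

1. We define the certification time $\mathcal T(\delta)$ and prove that, for fixed $\delta$ and $\kappa>0$,
$$N^\star((1+\kappa)\delta)\lesssim \mathcal T(\delta)\qquad\text{and}\qquad \mathcal T((1+\kappa)\delta)\lesssim N^\star(\delta),$$
up to powers of the logarithm of a covering number. The same holds for regret (Theorems 4.2 and 5.1). To our knowledge, these are the first matching bounds for safe exploration that apply to each distribution separately and to arbitrary constraints.
2. We prove that safety can be amplified (Corollary 5.2). Hence giving up on a fixed set of tasks is near-optimal.
3. We replace Slater's condition by an exact threshold. The smallest attainable failure probability is the least mass of tasks whose removal destroys all *deadlocks* (Theorem 5.5).
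4. We show that no quantity computable in polynomial time gives a comparable characterization, unless P = NP (Proposition 5.6).

**Origin of the techniques.** The certification time is a noisy, safety-constrained form of the extended teaching dimension (Hegedüs, 1995; Hellerstein et al., 1996), and our testing phase follows the halving scheme of that literature. Measuring Hellinger distance to a reference model comes from the decision-estimation coefficient (Foster et al., 2021, 2023; Chen et al., 2024). In those theories, every action is available from the start. Under safe exploration, an action becomes available only after the tasks it endangers have been ruled out. Our lower bound uses the region growing of Awerbuch and Peleg (1990), applied to distances that increase over time as in Chechik and Zhang (2020). Making an algorithm's choices insensitive to noise is also the aim of replicable learning (Impagliazzo et al., 2022).

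## 2 Problem Formulation

We first describe a single task and then the learning problem.

**Notation:** The Hellinger distance is given by $h^2(P,P')=\frac12\int(\sqrt{dP}-\sqrt{dP'})^2$. It is a metric, $h^2\le \mathrm{TV}$, and $1-h^2$ is multiplicative over product measures. We write $[z]_+=\max\{z,0\}$. The notation $O(\cdot)$ hides absolute constants only. All spaces are standard Borel, and all models and algorithms are measurable.

### 2.1 Constrained Markov Decision Processes

A task $M$ is a constrained Markov decision process (CMDP). Let $\Pi$ be any set of deployable policies. These may be stationary or history-dependent, and mixtures may or may not be allowed. One episode of $\pi$ in $M$ yields an independent trajectory with law $P^M_\pi$.

Each policy has a bounded reward value $V_r^M(\pi)$ and a constraint value $V_c^M(\pi)$. It is *feasible* for $M$ if $V_c^M(\pi)\ge0$, and we assume that each task has a feasible policy. Set
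$$\Delta^M(\pi)=\Big[\sup_{\pi'\text{ feasible for }M}V_r^M(\pi')-V_r^M(\pi)\Big]_+ .$$
Given $\varepsilon>0$, we say that $\pi$ *solves* $M$ if it is feasible and $\Delta^M(\pi)\le\varepsilon$.

We never use that $V_c^M$ is an expected sum. It may be a conditional value at risk, the minimum of several constraint values, or minus a collision probability.

**Distance between CMDPs:** We set $d(M,M')=\sup_{\pi\in\Pi}\mathrm{TV}(P^M_\pi,P^{M'}_\pi)$.

### 2.2 Constrained Meta Reinforcement Learning

Tasks are drawn from a distribution $\mathcal D$. Following Ye et al. (2023) and Ni and Kamgarpour (2026), we cover most of its mass. Let $C_\rho(\mathcal D,\delta)$ be the least number of disjoint measurable *cells*, each of diameter at most $\rho$, with total mass at least $1-\delta$.

**Assumption 2.1 (Finite dimension).** There is $p\ge1$ such that $C_\rho(\mathcal D,\rho)\le(2/\rho)^p$ for all $\rho\in(0,1]$.

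Every distribution on $s\ge2$ tasks satisfies this with $p=\log_2 s$. It also holds for Gaussian or bounded parameters in a Euclidean space, if the task is Lipschitz in the parameter with respect to $d$. The assumption concerns trajectory laws, so reward or cost signals that vary continuously across tasks must be observed with noise.

**The training phase** samples tasks from $\mathcal D$ and has full access to their models. **The testing phase** interacts with a new, unknown task $M\sim\mathcal D$ through episodes only.

**Definition 2.2 (Optimal costs).** An algorithm *explores safely* if every policy it deploys is feasible for $M$.

- $N^\star(\delta)$ is the least $N$ such that some algorithm, with probability at least $1-\delta$, explores safely and returns a policy solving $M$ after at most $N$ episodes.
- $\mathrm{Reg}^\star_K(\delta)$ is the infimum of all $R$ such that some algorithm, with probability at least $1-\delta$, explores safely for $K$ episodes and has $\sum_{k\le K}\Delta^M(\pi_k)\le R$.

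Probabilities are over the task and the run. The algorithms may know $\mathcal D$, and the infimum of the empty set is $\infty$.

**Objective:** We want to determine these two quantities for each $\mathcal D$.

## 3 Algorithm Design

Both phases are built on one question. Suppose that the environment appears to follow some reference model. How quickly can we safely rule out the tasks that stand in the way of a solution?

### 3.1 Training Phase

A *reference* $Q$ assigns an arbitrary trajectory law $Q_\pi$ to each policy. Every task is a reference. For a fixed sequence $\pi_1,\pi_2,\dots$, define
$$h_k(Q,Q')=\Big(\sum_{t\le k}h^2(Q_{\pi_t},Q'_{\pi_t})\Big)^{1/2}.$$
This is a pseudometric, and it is nondecreasing in $k$.

**Definition 3.1 (Certified plan).** Fix a set of tasks $S$, a reference $Q$ and a sequence of policies. The *survivors* after step $k$ are
$$S_k=\{M\in S: h_k(M,Q)<1\},$$
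so that $S_0=S$. The sequence is a *certified plan* for $(S,Q)$ if each $\pi_k$ is feasible for every task in $S_{k-1}$.

**Definition 3.2 (Cost of certification).** Let $T(S)$ be the least $n$ such that every reference has a certified plan $\pi_1,\dots,\pi_{n+1}$ whose last policy solves every task in $S_n$. Let
$$R_K(S)=\sup_Q\ \inf_{\text{certified }\pi_1,\dots,\pi_K}\ \sup_{M\in S}\ \sum_{k\le K:\ M\in S_{k-1}}\Delta^M(\pi_k).$$
We call the inner supremum the *cost* of the plan.

A plan involves no samples, no randomization and no adaptation. Both $T$ and $R_K$ are nondecreasing in $S$.

> **Algorithm 1 (Training phase).** Input: $\delta$ and a sample size $n_0$.
> 1. Draw $n_0$ tasks from $\mathcal D$.
> 2. Among all ways to discard at most $2\delta n_0$ of the draws, return a remaining set $\mathcal U$ that minimizes $T(\mathcal U)$.

To transfer guarantees from a training task to a nearby test task, let
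$$d^+(M,M')=\max\big\{d(M,M'),\ \|V_c^M-V_c^{M'}\|_\infty,\ \|\Delta^M-\Delta^{M'}\|_\infty\big\},$$
and let $C^+_\rho$ be the corresponding covering number.

**Lemma 3.3.** Let $\delta<1/7$, $C=C^+_\rho(\mathcal D,\delta)<\infty$ and $n_0=\lceil3(C+\ln(2/\delta))/\delta\rceil$. Fix $S$ with $\mathcal D(S)\ge1-\delta$. With probability at least $1-\delta$:

1. $T(\mathcal U)\le T(S)$.
2. The tasks within $d^+$-distance $\rho$ of $\mathcal U$ have mass at least $1-5\delta$.

The proof is in Appendix B.

### 3.2 Testing Phase

The testing phase keeps a set $\mathcal V$ of candidate tasks and follows a plan for their median. It uses two standard estimators.

**Median reference** (compare Hsu and Sabato, 2016). For $U\in\mathcal V$, let $\mathrm{rad}_\pi(U)$ be the least $s$ such that more than half of the tasks $U'\in\mathcal V$ satisfy $h(P^{U'}_\pi,P^U_\pi)\le s$. For each $\pi$ separately, set $Q_\pi=P^U_\pi$ for a task $U\in\mathcal V$ of least radius.

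**Minimum-distance estimate** (Yatracos, 1985). Write $P^U_{1:k}=\bigotimes_{t\le k}P^U_{\pi_t}$. Let $\mathcal Y$ consist of the sets on which the density of $P^U_{1:k}$ exceeds that of $P^{U'}_{1:k}$, for $U,U'\in\mathcal U$. Given $m_0$ trajectories from each of $\pi_1,\dots,\pi_k$, arrange them into $m_0$ vectors of length $k$, with empirical law $\hat P$. The estimate $\hat U\in\mathcal U$ minimizes $\max_{A\in\mathcal Y}|P^{\hat U}_{1:k}(A)-\hat P(A)|$.

> **Algorithm 2 (Testing phase).** Input: a set $S$, a finite set $\mathcal U\subseteq S$, a confidence level $\eta$, and $n=T(S)$.
>
> Set $\mathcal V=\mathcal U$, $E=1+\lfloor\log_{3/2}|\mathcal U|\rfloor$ and $m_0=\lceil10^6\ln(2|\mathcal U|^2(n+1)E/\eta)\rceil$. While $\mathcal V\neq\emptyset$, run at most $E$ rounds of the following form.
> 1. Let $Q$ be the median reference of $\mathcal V$. Take a certified plan for $(S,Q)$ as in Definition 3.2.
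> 2. For $k=1,\dots,n$:
>    - Deploy $\pi_k$ for $m_0$ episodes, and compute $\hat U$ from the data of this round.
>    - If $h_k(\hat U,Q)>1/2$, replace $\mathcal V$ by $\{U\in\mathcal V:h_k(U,\hat U)\le1/18\}$ and start a new round.
> 3. Return $\pi_{n+1}$.

The *regret version* takes $n=K$, uses plans of cost at most a given $R>R_K(S)$, and stops after $K$ episodes in total. We have not optimized the constants.

## 4 Theoretical Guarantees

The following quantities take the place of the covering number.

**Definition 4.1.** The *certification time* and the *certification regret* of $\mathcal D$ are
$$\mathcal T(\delta)=\inf_{\mathcal D(S)\ge1-\delta}T(S),\qquad \mathcal R_K(\delta)=\inf_{\mathcal D(S)\ge1-\delta}R_K(S).$$

From now on $\delta\in(0,1)$ and $\kappa\in(0,1]$. We write
$$\ell(n)=p\ln\frac{e\,p\,(n+1)}{\kappa\delta}.$$
Up to a constant, this bounds the logarithm of the covering numbers used in Theorems 4.2 and 5.1.

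**Theorem 4.2.** Let Assumption 2.1 hold, and write $n=\mathcal T(\delta)$. Then
$$N^\star((1+\kappa)\delta)\le O(\ell(n)^2)\,\mathcal T(\delta),\qquad \mathrm{Reg}^\star_K((1+\kappa)\delta)\le O(\ell(K)^2)\,\mathcal R_K(\delta).$$

Feasibility here is exact, and the constraint need not be continuous in the task. When $\mathcal D$ is unknown, training gives the same sample complexity with a tolerance $\rho$. This tolerance affects the number of test episodes only through the logarithm of the covering number.

**Corollary 4.3.** Let $n=\mathcal T(\delta)<\infty$ and $0\le\rho\le1/(1300(n+1))$. Run Algorithm 1 as in Lemma 3.3, and then Algorithm 2 with $S=\mathcal U$ and $\eta=\delta$. With probability at least $1-7\delta$:

1. Testing takes $O\big(n\ln^2(C(n+1)/\delta)\big)$ episodes.
2. Every deployed or returned policy has $V_c^M\ge-\rho$, and the returned policy has $\Delta^M\le\varepsilon+\rho$.

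For finitely many tasks, one can take $\rho=0$.

### 4.1 Proof Sketch of Theorem 4.2

Both results follow from a guarantee for a single test task.

**Lemma 4.4.** Let $\rho\le1/(1300(n+1))$. Suppose that the test task $M$ and a task $M'\in S$ are both within distance $\rho$ of some $U\in\mathcal U$. With probability at least $1-\eta$, Algorithm 2 run on $M$ deploys only policies feasible for $M'$, and returns a policy solving $M'$ within $Em_0n$ episodes. With the same probability, the regret version deploys only policies feasible for $M'$, and its regret for $M'$ is at most $Em_0R$.

While the estimate stays close to $Q$, the task $M'$ is a survivor, so the next policy is feasible for it. If the estimate moves away from the median $Q$, it also moves away from a third of the candidates, and these are removed. Appendix C gives the details.

## 5 Lower Bound

Our main result is a converse to Theorem 4.2 for every distribution.

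Its dependence on $\delta$ is described by a number $\Gamma$. In general, $\Gamma=1/\delta$. We call the tasks *$b$-light-tailed*, for $b\ge1$, if the following holds for all $P=P^M_\pi$, $P'=P^{M'}_\pi$ and $q\ge2$:
$$h^2(P,P')\le\frac1{bq}\quad\Longrightarrow\quad P'\ll P\ \text{ and }\ \Big\|\frac{dP'}{dP}\Big\|_{L^q(P)}\le1+bq\,h^2(P,P').$$
In that case we take $\Gamma=\min\{1/\delta,\ b\ln(e/\delta)\}$.

Deterministic trajectories satisfy this with $b=1$. Gaussian observations with a task-independent covariance satisfy it with $b=8$, because the norm equals $(1-h^2)^{-4(q-1)}$.

**Theorem 5.1.** Let Assumption 2.1 hold, and write $N=N^\star(\delta)$. Then
$$\mathcal T((1+\kappa)\delta)\le O\big(\kappa^{-4}\Gamma\,\ell(N)^5\big)\,N^\star(\delta),$$
$$\mathcal R_K((1+\kappa)\delta)\le O\big(\kappa^{-4}\Gamma\,\ell(K)^5\big)\,\mathrm{Reg}^\star_K(\delta).$$

The usual argument would run an optimal algorithm on the reference $Q$ and change measure. That produces a plan which is safe for most tasks, but the endangered tasks depend on $Q$. We need one exceptional set for all references at once.

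To obtain it, we feed the algorithm synthetic trajectories and record its choices in a finite tree. Each node holds a cluster of tasks that are hard to distinguish so far. When a cluster spreads out, we split it into overlapping clusters, so that the survivors of any reference stay together along one branch. A potential function bounds the mass of all tasks harmed anywhere in the tree by $(1+\kappa)\delta$. The proof is in Appendix D.

**Corollary 5.2 (Safety amplification).** Let Assumption 2.1 hold. Suppose that some algorithm explores safely and solves $M\sim\mathcal D$ within $N$ episodes with probability at least $1-\delta$. Then there is a set $S$ with $\mathcal D(S)\ge1-(1+2\kappa)\delta$ and the following property. For every $\eta\in(0,1)$ and **every** $M\in S$, Algorithm 2 explores safely and solves $M$ with probability at least $1-\eta$, within
$$O\big(\kappa^{-4}\Gamma\,\ell(N)^6\,(\ell(N)+\ln(1/\eta))\big)\,N$$
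episodes.

In particular, if the test task is drawn from any other distribution $\mathcal D'$, the failure probability is at most $\mathcal D'(S^c)+\eta$.

**Corollary 5.3 (Exact exponents).** Let Assumption 2.1 hold. For all but countably many $\delta$,
$$\limsup_{K\to\infty}\frac{\ln(1+\mathrm{Reg}^\star_K(\delta))}{\ln K}=\limsup_{K\to\infty}\frac{\ln(1+\mathcal R_K(\delta))}{\ln K}.$$
The same holds for the exponents of $N^\star(\delta)$ and $\mathcal T(\delta)$ in $1/\varepsilon$.

We can now say when safe adaptation is possible at all. The obstruction is a quantitative relative of the non-expandable safe sets of Sridharan and Yoo (2024).

**Definition 5.4.** A nonempty set of tasks $B$ is a *$\nu$-deadlock* if:

1. no policy solves all tasks in $B$; and
2. every policy $\pi$ feasible for all tasks in $B$ satisfies $h^2(P^M_\pi,P^{M'}_\pi)\le\nu$ for all $M,M'\in B$.

**Theorem 5.5.** Let Assumption 2.1 hold, and set
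$$\delta^\star=\lim_{\nu\downarrow0}\ \inf\{1-\mathcal D(S): S\text{ contains no }\nu\text{-deadlock}\}.$$
Then $N^\star(\delta)<\infty$ for $\delta>\delta^\star$, and $N^\star(\delta)=\infty$ for $\delta<\delta^\star$.

Two features of the characterization cannot be removed.

**Proposition 5.6.** Let $\varepsilon=1/2$.

1. For each $s\ge2$, there is a distribution on $s$ tasks with $N^\star(\delta)\le1$ and $\mathcal T(2\delta)\ge s-1$ at $\delta=1/(3s)$. Thus $\Gamma=1/\delta$ is optimal in general, up to logarithms.
2. For each $\alpha>0$, it is NP-hard to approximate $N^\star(\delta)$ within a factor $2^{(\log s)^{1-\alpha}}$, where $s$ is the size of an explicit description of the instance and $\delta$. This holds even for deterministic one-step tasks.

The last four statements are proved in Appendix E.

## 6 Worked Example

We illustrate how the theorems reduce a question about all adaptive algorithms to a deterministic calculation.

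A vehicle has an unknown speed limit $\beta$, uniform on $[0,1]$. A policy is a speed $u\in[0,1]$, and its reward value is $u$. The vehicle crashes with probability $[u-\beta]_+$, and $V_c$ is minus this probability. Independently, a sensor of range $w\in(0,1]$ returns a sample from $\mathcal N([w-(\beta-u)]_+,1)$. No policy has a positive margin, so results based on Slater's condition do not apply.

**Proposition 6.1.** For $\varepsilon\le1/8$ and $\delta\le1/2$, we have $\mathcal T(\delta)=\Theta(w^{-3}+\varepsilon^{-2})$.

*Proof.* Consider two crash-free laws at the same speed whose sensor means differ by $x\in[-1,1]$. They satisfy $h^2=1-e^{-x^2/8}\in[x^2/16,\,x^2/8]$.

*Lower bound.* Let $\mathcal D(S)\ge1/2$, and let $Q$ have sensor mean $0$ and no crashes. One certified step adds to $h_k^2(\beta,Q)$ an amount whose integral over the current survivors is at most $\int_0^w x^2/8\,dx=w^3/24$. The final survivors lie in an interval of length $\varepsilon$, so a mass of at least $3/8$ is eliminated. Hence $T(S)\ge9w^{-3}$.

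Some interval of length $4\varepsilon$ meets $S$ in measure greater than $\varepsilon$. So $S$ contains two limits at a distance in $(\varepsilon,4\varepsilon]$. They form a $2\varepsilon^2$-deadlock, and Lemma E.1 gives $T(S)\ge1/(2\varepsilon^2)$.

*Upper bound.* Take $S=[0,1]$ and any $Q$. Let $u$ be the infimum of the survivors. After $j$ repetitions of $u$, any two survivors have $h_k<2$, so their sensor means differ by less than $8/\sqrt j$. Take $j=\lceil1024/w^2\rceil$.

If no survivor remains in $[u,u+w/2]$, start again from the new infimum. This happens $O(1/w)$ times. Otherwise all survivors have a positive sensor mean, which equals $w+u-\beta$. After $\lceil64/\varepsilon^2\rceil$ more repetitions, they lie in an interval of length $\varepsilon$, and their infimum solves them all. If the survivors ever run out, any policy ends the plan. ∎

Since $d(\beta,\beta')\le2|\beta-\beta'|$, Assumption 2.1 holds with $p=2$. Therefore $N^\star(\delta)=\tilde\Theta(w^{-3}+\varepsilon^{-2})$ for every fixed $\delta\le1/4$. Even an algorithm that may violate the constraint in a quarter of its runs cannot avoid the term $w^{-3}$.

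## 7 Discussion and Conclusion

We characterized the sample complexity, the regret and the smallest failure probability of safe adaptation for every finite-dimensional task distribution. The results cover nonlinear constraints and structured task families, two directions raised by Ni and Kamgarpour (2026).

The upper and lower bounds differ by a polynomial in $\ell$, and we do not claim that its degree is optimal. They therefore determine the exponents in $K$ and $1/\varepsilon$, but not the exact power of the dimension. Our algorithms are not computationally efficient, which Proposition 5.6 suggests is unavoidable in general. Identifying task families with efficiently computable plans is a natural next step.

## References

- B. Awerbuch and D. Peleg. Sparse partitions. FOCS, 1990.
- S. Chechik and T. Zhang. Dynamic low-stretch spanning trees in subpolynomial time. SODA, 2020.
- F. Chen, D. Foster, Y. Han, J. Qian, A. Rakhlin and Y. Xu. Assouad, Fano, and Le Cam with interaction. NeurIPS, 2024.
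- I. Dinur and S. Safra. On the hardness of approximating label-cover. Information Processing Letters 89, 2004.
- D. Foster, S. Kakade, J. Qian and A. Rakhlin. The statistical complexity of interactive decision making. arXiv:2112.13487, 2021.
- D. Foster, N. Golowich and Y. Han. Tight guarantees for interactive decision making with the decision-estimation coefficient. COLT, 2023.
- T. Hegedüs. Generalized teaching dimensions and the query complexity of learning. COLT, 1995.
- L. Hellerstein, K. Pillaipakkamnatt, V. Raghavan and D. Wilkins. How many queries are needed to learn? JACM 43, 1996.
- D. Hsu and S. Sabato. Loss minimization and parameter estimation with heavy tails. JMLR 17, 2016.
- R. Impagliazzo, R. Lei, T. Pitassi and J. Sorrell. Reproducibility in learning. STOC, 2022.
- T. Kitamura et al. Provably efficient RL under episode-wise safety in constrained MDPs with linear function approximation. NeurIPS, 2025.
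- T. Liu, R. Zhou, D. Kalathil, P. R. Kumar and C. Tian. Learning policies with zero or bounded constraint violation for constrained MDPs. NeurIPS, 2021.
- M. Mutti and A. Tamar. Test-time regret minimization in meta reinforcement learning. ICML, 2024.
- T. Ni and M. Kamgarpour. Constrained meta reinforcement learning with provable test-time safety. arXiv:2601.21845, 2026.
- K. Sridharan and S. W. W. Yoo. Online learning with unknown constraints. arXiv:2403.04033, 2024.
- Y. Sui, A. Gotovos, J. Burdick and A. Krause. Safe exploration for optimization with Gaussian processes. ICML, 2015.
- M. Szyfelbein and D. Dereniowski. Precedence-constrained decision trees and coverings. arXiv:2602.21312, 2026.
- M. Turchetta, F. Berkenkamp and A. Krause. Safe exploration for interactive machine learning. NeurIPS, 2019.
- Y. Yang, Z. Zheng and S. E. Li. On the equilibrium between feasible zone and uncertain model in safe exploration. arXiv:2602.00636, 2026.
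- Y. Yatracos. Rates of convergence of minimum distance estimators and Kolmogorov's entropy. Annals of Statistics 13, 1985.
- H. Ye, X. Chen, L. Wang and S. Du. On the power of pre-training for generalization in RL: provable benefits and hardness. ICML, 2023.
- Q. Zuo and F. E. Stradi. Toward optimal regret in adversarial MDPs with stochastic hard constraints. arXiv:2610.12153, 2026.

## A Comparison of Guarantees

| Work | Safe exploration | Strictly feasible policy | Scope of the lower bound |
|---|---|---|---|
| Foster et al. (2023) | no | not applicable | each model class |
| Zuo and Stradi (2026) | yes | required | worst-case tabular CMDP |
| Ni and Kamgarpour (2026) | yes | required | one task distribution |
| This work | yes | not required | each finite-dimensional task distribution |

## B Proof of Lemma 3.3

By the Chernoff bound, more than $2\delta n_0$ draws fall outside $S$ with probability at most $e^{-\delta n_0/3}\le\delta/2$. Otherwise the draws in $S$ are an admissible choice in Algorithm 1, and monotonicity gives $T(\mathcal U)\le T(S)$.

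Fix $C$ cells of $d^+$-diameter at most $\rho$ and total mass at least $1-\delta$. A union of cells of mass greater than $4\delta$ receives at most $2\delta n_0$ draws with probability at most $e^{-\delta n_0/2}$. There are $2^C$ unions, and $2^Ce^{-\delta n_0/2}\le\delta/2$.

The cells that miss $\mathcal U$ contain only discarded draws. Outside the above event, their total mass is therefore at most $4\delta$. The other cells have mass at least $1-5\delta$ and lie within distance $\rho$ of $\mathcal U$. ∎

## C Proofs for Section 4

**Lemma C.1.** Let $Q$ be the median reference of $\mathcal V$, and let $U\in\mathcal V$. For any policies $\pi_1,\dots,\pi_k$, at least a third of the tasks $U'\in\mathcal V$ satisfy $h_k(U',U)\ge h_k(U,Q)/4$.

*Proof.* Let $a_t=h(P^U_{\pi_t},Q_{\pi_t})$. Two balls that each contain more than half of $\mathcal V$ intersect, so $a_t\le2\,\mathrm{rad}_{\pi_t}(U)$. By minimality of $\mathrm{rad}_{\pi_t}(U)$, at least half of the tasks $U'$ satisfy $h(P^{U'}_{\pi_t},P^U_{\pi_t})\ge a_t/2$.

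Let $Z(U')$ be the sum of $a_t^2$ over the steps where this inequality holds, and let $A=h_k(U,Q)^2$. Then $0\le Z\le A$, and the average of $Z$ is at least $A/2$. So $Z\ge A/4$ on at least a third of $\mathcal V$. For these tasks, $h_k(U',U)^2\ge Z(U')/4\ge A/16$. ∎

### C.1 Proof of Lemma 4.4

**Step 1: Estimation.** Given the past, the plan of a round is fixed, and we may imagine all its trajectories drawn in advance. The vectors used at step $k$ are then independent with law $P^M_{1:k}$. Apply Hoeffding's inequality, with a union bound over rounds, steps and sets. With probability at least $1-\eta$, every computed $\hat P$ satisfies
$$|\hat P(A)-P^M_{1:k}(A)|\le1/1300\quad\text{for all }A\in\mathcal Y.$$
We work on this event.

Since $\mathrm{TV}(P^M_{1:k},P^U_{1:k})\le n\rho\le1/1300$, the objective of the estimator is at most $2/1300$ at $U$, and hence also at $\hat U$. The set in $\mathcal Y$ for the pair $(U,\hat U)$ then gives $\mathrm{TV}(P^{\hat U}_{1:k},P^U_{1:k})\le1/325$. Thus
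$$e^{-h_k(\hat U,U)^2}\ge\prod_{t\le k}\big(1-h^2(P^{\hat U}_{\pi_t},P^U_{\pi_t})\big)\ge\frac{324}{325},$$
which yields $h_k(\hat U,U)\le1/18$.

**Step 2: Safety.** We have $M'\in S_0$ and $h_k(M',U)\le\sqrt{n\rho}\le1/36$. If the round continues past step $k$, then
$$h_k(M',Q)\le\tfrac1{36}+\tfrac1{18}+\tfrac12<1.$$
So $M'\in S_{k-1}$ whenever $\pi_k$ is deployed or returned. Every deployed policy is therefore feasible for $M'$, and a returned policy solves $M'$. In the regret version, each round contributes regret at most $m_0R$ for $M'$.

**Step 3: Progress.** By Step 1, $U$ is never removed from $\mathcal V$. If a round is abandoned at step $k$, then $h_k(U,Q)>1/2-1/18=4/9$. By Lemma C.1, a third of $\mathcal V$ is at distance greater than $1/9$ from $U$. These tasks are at distance greater than $1/18$ from $\hat U$, so they are removed. Hence at most $\log_{3/2}|\mathcal U|$ rounds are abandoned, and $E$ rounds suffice. ∎

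### C.2 Proofs of Theorem 4.2 and Corollary 4.3

Choose $S$ with $\mathcal D(S)\ge1-\delta$ and $T(S)=n$. Take the cells of Assumption 2.1 at $\rho=\min\{\kappa\delta/2,\ 1/(1300(n+1))\}$. Let $\mathcal U$ contain one task of $S$ from each cell that meets $S$, and set $\eta=\kappa\delta/2$. Then $E$ and $m_0$ are both $O(\ell(n))$.

Lemma 4.4, with $M'=M$, applies to every $M\in S$ that lies in a cell. The failure probability is at most $\delta+\rho+\eta\le(1+\kappa)\delta$.

For regret, fix $R>\mathcal R_K(\delta)$ and choose $S$ with $R_K(S)<R$. Argue in the same way with $n=K$, and let $R$ decrease to $\mathcal R_K(\delta)$.

For Corollary 4.3, Lemma 3.3 shows that, with probability at least $1-6\delta$, we have $T(\mathcal U)\le n$ and $d^+(M,U)\le\rho$ for some $U\in\mathcal U$. Apply Lemma 4.4 with $M'=U$ and $|\mathcal U|\le n_0$. The definition of $d^+$ transfers the conclusion from $U$ to $M$. ∎

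## D Proof of Theorem 5.1

Throughout, $\zeta=\kappa/10$ and $\theta=\zeta^2/(3\Gamma)$.

### D.1 Auxiliary Lemmas

**Lemma D.1 (Splitting).** Let $I$ be a nonempty finite pseudometric space with weights $w_i>0$. Let $a,s>0$, and let $J\ge1$ be an integer with $w(I)\le2^{aJ}\min_iw_i$. There is a finite list $\mathcal F$ of nonempty subsets of $I$ such that:

1. each $F\in\mathcal F$ has diameter at most $2Js$;
2. each subset of $I$ of diameter at most $s$ is contained in some $F\in\mathcal F$;
3. $\sum_{F\in\mathcal F}|F|^aw(F)\le|I|^aw(I)$.

*Proof.* We use induction on $|I|$. If $I$ has diameter at most $2Js$, take $\mathcal F=(I)$. Otherwise there are two disjoint closed balls of radius $Js$, and one of them has at most $|I|/2$ points. Let $A_j$ be the closed ball of radius $js$ with the same center as that ball.

Since $w(A_J)\le2^{aJ}w(A_0)$, some $j<J$ satisfies $w(A_{j+1})\le2^aw(A_j)$. Put $I'=A_{j+1}$ and $I''=I\setminus A_j$. Both are nonempty proper subsets of $I$, and
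$$|I'|^aw(I')+|I''|^aw(I'')\le(|I|/2)^a\,2^aw(A_j)+|I|^aw(I\setminus A_j)=|I|^aw(I).$$
A set of diameter at most $s$ lies in $I'$ if it meets $A_j$, and in $I''$ otherwise. Both subsets inherit the hypothesis on the weights. Apply the induction hypothesis to each, and join the two lists. ∎

The next lemma controls the effect of drawing a trajectory from a slightly wrong law. Its argument $y$ is a failure probability, and $z$ is a remaining budget of squared Hellinger error.

**Lemma D.2 (Potential).** There is a continuous function $W:[0,1]\times[0,\theta]\to[0,2]$ with the following properties.

1. $W(y,z)\ge y$.
2. If $\mu_i\ge0$, $\sum_i\mu_i\le1$ and $\sum_i\mu_iy_i\le(1+\zeta)\delta$, then $\sum_i\mu_iW(y_i,\theta)\le(1+4\zeta)\delta$.
3. Let $\bar P$ be the average of finitely many laws $P_j$ with $h^2(P,P_j)\le\theta$, and let $g$ be the average of the numbers $h^2(P,P_j)$. For $g\le z\le\theta$ and measurable $f$ with values in $[0,1]$,
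$$\int W(f,z-g)\,d\bar P\le W\Big(\int f\,dP,\ z\Big).$$

*Proof.* Write $y=\int f\,dP$.

*Case $\Gamma=1/\delta$.* Let $\phi(y)=y+\zeta y(1-y)$ and $W(y,z)=\phi(y)+3z/\zeta$. The range and the first two properties follow from $y\le\phi(y)\le\min\{1,(1+\zeta)y\}$ and $3\theta/\zeta=\zeta\delta$.

For the third property, fix $j$, and put $h=h(P,P_j)$ and $v^2=\int(f-y)^2dP_j$. We have the identity
$$dP_j-dP=2\sqrt{dP_j}\,\big(\sqrt{dP_j}-\sqrt{dP}\big)-\big(\sqrt{dP_j}-\sqrt{dP}\big)^2.$$
With the Cauchy–Schwarz inequality, it gives $\int(f-y)\,dP_j\le2\sqrt2\,vh+2h^2$. Moreover, $\phi(f)=\phi(y)+\phi'(y)(f-y)-\zeta(f-y)^2$ and $0\le\phi'\le1.1$. Hence
$$\int\phi(f)\,dP_j-\phi(y)\le1.1\big(2\sqrt2\,vh+2h^2\big)-\zeta v^2\le\Big(\frac{2.42}\zeta+2.2\Big)h^2\le\frac{3h^2}\zeta .$$
Averaging over $j$ proves the property.

*Case $\Gamma=b\ln(e/\delta)$.* Let $q=\ln(e/\delta)/\zeta$, so that $bq\theta=\zeta/3$. Set $W(y,z)=y^{1-1/q}e^{bqz}$. The range and the first property are clear. By Jensen's inequality, the sum in the second property is at most
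$$e^{\zeta}\big((1+\zeta)\delta\big)^{1-1/q}\le e^{3\zeta}\delta\le(1+4\zeta)\delta.$$
Since $\theta\le1/(bq)$, Hölder's inequality and light tails give
$$\int f^{1-1/q}dP_j\le y^{1-1/q}\big(1+bq\,h^2(P,P_j)\big).$$
Average over $j$ and use $1+bqg\le e^{bqg}$. ∎

### D.2 Proof of the Theorem

**Step 1: A common form for both objectives.** We may assume that the optimal cost is finite. Consider an algorithm that produces $\pi_1,\dots,\pi_{N+1}$, where $\pi_{k+1}$ depends on the first $k$ trajectories.

- For sample complexity, $\pi_{N+1}$ is the output, and an algorithm that stops early keeps deploying its output. A sequence is *successful* for $M$ if all its policies are feasible and the last one solves $M$.
- For regret, take $N=K-1$ and fix $R>\mathrm{Reg}^\star_K(\delta)$. A sequence is *successful* for $M$ if all its policies are feasible and $\sum_k\Delta^M(\pi_k)\le R$.

In both cases, some algorithm fails with probability at most $\delta$. By averaging, we can fix its internal randomness, including any training data, and keep this bound. Its choices are then a function of the history. We define this function arbitrarily on histories that cannot occur.

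**Step 2: Parameters.** Let $X=ep(N+1)/(\kappa\delta)$, so that $\ell:=\ell(N)=p\ln X\le X^2$. Put $\rho=X^{-c_0}$, for a constant $c_0\ge1$ chosen below.

Assumption 2.1 gives cells $B_1,\dots,B_C$ of diameter at most $\rho$, with masses $\mu_i>0$. They satisfy $\sum_i\mu_i\ge1-\rho$ and $\ln(eC)\le(c_0+2)\ell$. Pick a task $M_i\in B_i$ in each cell, and set
$$a=\frac\zeta{\ln(eC)},\qquad J=\Big\lceil\frac1a\log_2\frac{3C}{\zeta\delta}\Big\rceil,\qquad m=\Big\lceil\frac{64J^2\ln(eC)}\theta\Big\rceil,\qquad\sigma=\frac1{\sqrt m}.$$
Then $m=O(c_0^5\kappa^{-4}\Gamma\ell^5)$, and so $(N+1)m=O(c_0^5X^{14})$. Since $X\ge e$, a large enough absolute constant $c_0$ ensures
$$(N+1)\rho\le\min\{\zeta\delta,\ \sigma^2\}.\tag{1}$$

A history $x$ of length $N$ determines the whole sequence of policies. Let $f_i(x)$ be the probability, over $M\sim\mathcal D(\cdot\mid B_i)$, that this sequence is unsuccessful for $M$. For a shorter history $x$ with next policy $\pi$, define recursively
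$$f_i(x)=\int f_i(x\tau)\,P^{M_i}_\pi(d\tau).$$
For $M\in B_i$, the laws of the full history under $M$ and under $M_i$ differ by at most $N\rho$ in total variation. By (1),
$$\sum_i\mu_if_i(\emptyset)\le\delta+N\rho\le(1+\zeta)\delta.\tag{2}$$

**Step 3: Nodes and their error budget.** A node at depth $k$ consists of a history $x$ of length $k$ and nonempty clusters
$$\{1,\dots,C\}=I_0\supseteq I_1\supseteq\dots\supseteq I_k.$$
The history determines $\pi_1,\dots,\pi_{k+1}$, and hence $h_1,\dots,h_{k+1}$. We identify $i$ with $M_i$ and require each $I_t$ to have $h_t$-diameter at most $8J\sigma$. For $i\in I_k$, let
$$e_i=\sum_{t=1}^k\frac1{|I_t|}\sum_{j\in I_t}h^2\big(P^{M_i}_{\pi_t},P^{M_j}_{\pi_t}\big).$$

We claim that $e_i\le\theta$. This is trivial for $k=0$. Otherwise, for $j\in I_1$, let $t_j$ be the last $t\le k$ with $j\in I_t$. The total contribution of $j$ to $e_i$ is at most
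$$\frac{h_{t_j}(M_i,M_j)^2}{|I_{t_j}|}\le\frac{64J^2\sigma^2}{|I_{t_j}|}.$$
List the indices $j$ in decreasing order of $t_j$. Since the clusters are nested, the $s$-th index has $|I_{t_j}|\ge s$. Summing the harmonic series gives
$$e_i\le64J^2\sigma^2\ln(eC)\le\theta.\tag{3}$$

Define the weights and the potential of the node by
$$w_i=\mu_iW\big(f_i(x),\theta-e_i\big)+\frac{\zeta\delta}C,\qquad\Phi=|I_k|^a\sum_{i\in I_k}w_i.$$

**Step 4: Growing the tree.** Start from the node of depth $0$. At any node of depth $k<N$, we have $w(I_k)\le3\le2^{aJ}\min_iw_i$. Apply Lemma D.1 to $I_k$, with the pseudometric $h_{k+1}$ and $s=4\sigma$.

For each resulting set $F$, we create one child with $I_{k+1}=F$ and history $x\tau$, where $\tau$ is still to be chosen. The child's values $e_i$ do not depend on $\tau$, and they satisfy (3). Also, any two tasks in $F$ have $h^2\le64J^2\sigma^2\le\theta$ at the policy $\pi_{k+1}$.

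Draw $\tau$ from $|F|^{-1}\sum_{j\in F}P^{M_j}_{\pi_{k+1}}$. For each $i\in F$, apply Lemma D.2(3) with $P=P^{M_i}_{\pi_{k+1}}$. It shows that the expected weight of $i$ in the child is at most its weight $w_i$ in the parent. We can therefore fix one $\tau$ for which the child's potential is at most $|F|^aw(F)$.

By Lemma D.1(3), the potentials of the children sum to at most the potential of the parent. Continue to depth $N$. By (2) and Lemma D.2(2),
$$\sum_{\text{leaves}}\Phi\le\Phi(\text{root})\le C^a(1+5\zeta)\delta\le e^\zeta(1+5\zeta)\delta.\tag{4}$$

**Step 5: The retained tasks.** Let $S$ consist of the tasks $M$ that lie in some cell $B_i$ and satisfy the following condition: at every leaf whose cluster $I_N$ contains $i$, the sequence of policies is successful for $M$. This set is measurable, because the tree is finite. By a union bound, Lemma D.2(1), (1) and (4),
$$1-\mathcal D(S)\le\rho+\sum_{\text{leaves}}\ \sum_{i\in I_N}\mu_if_i(x)\le\zeta\delta+e^\zeta(1+5\zeta)\delta\le(1+\kappa)\delta.$$
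The set $S$ does not depend on any reference.

**Step 6: A branch for each reference.** Given $Q$, we descend the tree while maintaining
$$G_k:=\{i:h_k(M_i,Q)\le2\sigma\}\subseteq I_k.$$
This holds at the root. The node at depth $k$ determines $\pi_{k+1}$, and hence $G_{k+1}$. This set is contained in $G_k$ and has $h_{k+1}$-diameter at most $4\sigma$. By Lemma D.1(2), the cluster of some child contains it, and we move to that child.

The descent yields policies $\pi_1,\dots,\pi_{N+1}$ with the following property.

> $(\ast)$ If $M\in S$, $0\le k\le N$ and $h_k(M,Q)<\sigma$, then $\pi_1,\dots,\pi_{k+1}$ is a prefix of a sequence that is successful for $M$.

Indeed, let $M\in B_i$. By (1), $h_k(M,M_i)\le\sqrt{N\rho}\le\sigma$, so $i\in G_k\subseteq I_k$. By Lemma D.1(2), applied repeatedly to the set $\{i\}$, some leaf at or below the node of depth $k$ has $i$ in its cluster. The sequence of that leaf begins with $\pi_1,\dots,\pi_{k+1}$. It is successful for $M$ by the definition of $S$.

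**Step 7: The certified plan.** Replace each $\pi_k$ by $m$ consecutive copies. Suppose that $M\in S$ is a survivor just before some copy of $\pi_{k+1}$. Then $m\,h_k(M,Q)^2<1$, where $h_k$ refers to the original sequence. So $(\ast)$ applies, and $\pi_{k+1}$ is feasible for $M$. The new sequence is therefore certified.

For sample complexity, keep only the first copy of $\pi_{N+1}$. By $(\ast)$ with $k=N$, it solves all survivors. Hence $T(S)\le mN$.

For regret, fix $M\in S$ and apply $(\ast)$ with the largest $k$ such that $M$ survives until a copy of $\pi_{k+1}$. The regret charged to $M$ is at most $m\sum_{t\le k+1}\Delta^M(\pi_t)\le mR$. Truncating the plan to $K$ steps gives $R_K(S)\le mR$. Since $m$ does not depend on $R$, we can let $R$ decrease to $\mathrm{Reg}^\star_K(\delta)$. ∎

## E Proofs of the Consequences

### E.1 Corollaries 5.2 and 5.3

Appendix D gives a set of mass at least $1-(1+\kappa)\delta$ on which $T\le mN$. Moreover, $\ell(mN)=O(\ell(N))$. Intersect this set with the cells of Assumption 2.1 at $\rho=\min\{\kappa\delta,\ 1/(1300(mN+1))\}$, and call the result $S$. It does not depend on $\eta$.

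Let $\mathcal U$ contain one task of $S$ from each cell that meets $S$. Then $E=O(\ell(N))$ and $m_0=O(\ell(N)+\ln(1/\eta))$, and Lemma 4.4 proves Corollary 5.2.

For Corollary 5.3, call the two exponents $e_1(\delta)$ and $e_2(\delta)$. Both are nonincreasing functions with values in $[0,\infty]$. For $\delta<\delta'$, Theorems 4.2 and 5.1 give $e_1(\delta')\le e_2(\delta)$ and $e_2(\delta')\le e_1(\delta)$. So the exponents agree wherever $e_2$ is continuous, and a monotone function has only countably many discontinuities. The argument for $1/\varepsilon$ is identical. ∎

### E.2 Theorem 5.5

**Lemma E.1.** If $S$ contains a $\nu$-deadlock, then $T(S)\ge1/\nu$. If $S$ contains none and is covered by $C$ cells of diameter at most $\nu/16$, then $T(S)\le C\lceil16/\nu\rceil$.

*Proof.* Let $B\subseteq S$ be a deadlock, and let $Q$ be a task in $B$. While all of $B$ survives, a certified step adds at most $\nu$ to $h_k^2(M,Q)$ for each $M\in B$. By induction, $B\subseteq S_n$ whenever $n<1/\nu$. No policy solves all of $B$, which proves the first claim.

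For the second claim, fix $Q$ and build a plan greedily. If one policy solves all current survivors, finish with it. Otherwise, since the survivors are not a deadlock, some policy $\pi$ is feasible for all of them and separates two of them by $h>\sqrt\nu$. One of these two is at distance greater than $\sqrt\nu/2$ from $Q_\pi$. Every task in its cell is then at distance greater than $\sqrt\nu/4$ from $Q_\pi$. Repeating $\pi$ for $\lceil16/\nu\rceil$ steps eliminates this cell, and this can happen at most $C$ times. ∎

The infimum in Theorem 5.5 is nondecreasing in $\nu$, so the limit exists.

Let $\delta>\delta^\star$. For some $\nu>0$, there is a set of mass greater than $1-\delta$ that contains no $\nu$-deadlock. Intersect it with the cells of Assumption 2.1 at a sufficiently small $\rho\le\nu/16$. Lemma E.1 gives $\mathcal T(\delta')<\infty$ for some $\delta'<\delta$. Theorem 4.2 then gives $N^\star(\delta)<\infty$.

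Conversely, let $N^\star(\delta)<\infty$. For each $\kappa$, Theorem 5.1 gives a set $S$ with $T(S)<\infty$ and $\mathcal D(S)\ge1-(1+\kappa)\delta$. By Lemma E.1, $S$ contains no $\nu$-deadlock once $\nu$ is small. Hence $\delta^\star\le(1+\kappa)\delta$ for every $\kappa$, and so $\delta^\star\le\delta$. ∎

### E.3 Proposition 5.6

In both parts, a policy is a single action and $\mathcal D$ is uniform. Infeasible actions have constraint value $-1$, and feasible actions have constraint value $0$.

**Part 1.** In task $i\in\{1,\dots,s\}$, action $0$ is feasible, has reward $0$, and displays a uniformly random index other than $i$. Action $j\in\{1,\dots,s\}$ has reward $1$ and is infeasible only in task $j$.

Playing action $0$ once and returning the displayed index never fails, so $N^\star(\delta)\le1$. Only action $0$ is feasible for all tasks, and under it distinct tasks have $h^2=1/(s-1)$. The whole family is therefore a $1/(s-1)$-deadlock. Since $2\delta<1/s$, no task can be discarded, and Lemma E.1 gives $\mathcal T(2\delta)\ge s-1$.

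**Part 2.** We use the following theorem of Dinur and Safra (2004). Consider monotone formulas $\bigwedge_{j\le L}\bigvee_t\bigwedge_{i\in X_{jt}}x_i$ of size $s$, and let $\mathrm{OPT}\ge1$ be the least number of true variables in a satisfying assignment. For each $\alpha>0$, it is NP-hard to approximate $\mathrm{OPT}$ within a factor $2^{(\log s)^{1-\alpha}}$. Related hardness results for decision trees with precedence constraints appear in Szyfelbein and Dereniowski (2026).

The tasks are a null task $M_0$, one task $M_j$ for each clause, and $L$ tasks $M_{i,1},\dots,M_{i,L}$ for each variable. An episode displays the reward, the constraint value and a flag. There are three kinds of actions.

- The *probe* $(i,u)$ has reward $0$, is always feasible, and raises the flag only in $M_{i,u}$.
- The *term* $(j,t)$ has reward $0$ and raises the flag only in $M_j$. It is infeasible exactly in the tasks $M_{i,u}$ with $i\in X_{jt}$.
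- The *goal* has reward $1$, raises no flag, and is infeasible exactly in the clause tasks.

Let $S$ be the whole family, and first take $Q=M_0$. The null task survives, so the plan must end with the goal and must first eliminate every clause task. A certified plan eliminates $M_j$ only through a term $(j,t)$. Before playing that term, it must eliminate every $M_{i,u}$ with $i\in X_{jt}$, which it can do only through the probe $(i,u)$. So the variables whose $L$ probes are all played satisfy the formula. Hence $T(S)\ge L\cdot\mathrm{OPT}$.

Now take any $Q$. After four repetitions of an action, all survivors respond to it identically, since otherwise two of them would have $h_k\ge2$. Play all probes of the true variables of an optimal assignment, and then one satisfied term from each clause, each four times. If at most one task survives at some point, finish with a policy solving it. Otherwise every flagged task is eliminated, so the terms are certified and the goal solves all final survivors. Hence
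$$T(S)\le4L(\mathrm{OPT}+1)\le8L\cdot\mathrm{OPT}.$$

Take $\delta=1/(4|S|)$, so that $\mathcal T(\delta/2)=\mathcal T(2\delta)=T(S)$. The tasks are deterministic, so $\Gamma\le\ln(e/\delta)$. Theorems 4.2 and 5.1, with $\kappa=1$, show that $N^\star(\delta)$ and $L\cdot\mathrm{OPT}$ agree up to a factor polylogarithmic in $s$. The instance has size polynomial in $s$, and both losses are absorbed by decreasing $\alpha$. ∎
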